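\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bI}{\boldsymbol{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for the Gauss-Newton method for variational problems of PDEs with neural network discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
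\maketitle

\begin{abstract}
Gauss-Newton iterations are among the most accurate ways of training a neural network to solve a partial differential equation. For the deep Ritz energy, Hao, Hong and Jin stated a local convergence theorem that allows a singular Gauss-Newton matrix and non-isolated minimizers.

In this paper, we derive that theorem from one identity: each step equals a continuous matrix times the preceding step. The proof needs neither perturbation bounds for pseudoinverses nor semiregularity, and it shows that the error contracts from the first iteration on. The original statement requires one correction: its constant $\epsilon$ must be multiplied by the norm of the pseudoinverse. A network with one neuron shows that the statement is false otherwise.
\end{abstract}

\section{Introduction}
Neural networks are now widely used as trial functions for partial differential equations. They are trained by minimizing either a residual, as in physics-informed neural networks \cite{RPK}, or an energy, as in the deep Ritz method \cite{EY}. In both cases, Gauss-Newton and natural gradient iterations often reach much higher accuracy than first-order optimizers \cite{BM,HHJ,MZ,SM}.

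Hao, Hong and Jin \cite{HHJ} split the Hessian of the Ritz energy $L$ into a Gram matrix $\bJ$ and a remainder $\bQ$, and study the iteration
\[
\theta_{k+1}=\theta_k-\bJ_r(\theta_k)^\dagger\nabla L(\theta_k),
\]
where $\bJ_r$ is the truncation of $\bJ$ to its rank at a critical point $\theta^*$. Their main result \cite[Theorem 1]{HHJ} asserts local linear convergence. Three approaches to results of this kind are in common use:
\begin{itemize}
\item \textbf{Attracting Fixed Points:} Ostrowski's theorem \cite[Chapter 10]{OR} gives convergence, and a rate, when the derivative of the iteration map has spectral radius less than one. It does not apply when $\bJ(\theta^*)$ is singular, because that derivative then has the eigenvalue one.

\item \textbf{Contraction of Steps:} For Newton-type iterations with generalized inverses \cite{BI,Boggs}, Deuflhard and Heindl \cite{DH}, Bock \cite{Bock}, and Nashed and Chen \cite{NC} bound each step in terms of the preceding one and sum the resulting series. These theorems take Lipschitz and compatibility estimates as hypotheses, which would still have to be verified for $\bJ_r^\dagger$.

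\item \textbf{Perturbation of the Truncated SVD:} Zeng \cite{Zeng} proves such estimates for the rank-$r$ Newton iteration from the theorems of Weyl and Wedin, and uses semiregularity to show that the limit is a zero. This is the closest earlier work. The proof in \cite{HHJ} adapts it, and uses the vanishing of the gradient at the limit to obtain the rate.
\end{itemize}

In this paper, we keep the classical idea of comparing consecutive steps, but we do not estimate the two factors of the step $\bJ_r^\dagger\nabla L$ separately. We differentiate their product. This gives an exact recursion $s_{k+1}=\bM(\theta_k)s_k$ for the steps, with $\bM$ continuous. At $\theta^*$, the derivative of the pseudoinverse is multiplied by $\nabla L(\theta^*)=0$, so it never has to be computed or bounded. Taking norms in the recursion gives convergence, and summing it gives the rate. The perturbation bounds, the second-order Taylor estimate and the geometry of the solution set all drop out of the proof.

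The theorem cannot be proved exactly as printed. It claims the coefficient $2\epsilon$, where $\epsilon$ bounds $\|\bQ\|_2$, but its proof loses a factor $\|\bJ_r^\dagger\|_2$, and we give a counterexample. We prove the theorem with this factor restored, under weaker smoothness assumptions and without semiregularity. All references to \cite{HHJ} are to its arXiv version.

Section \ref{sec:setup} fixes the notation, and Section \ref{sec:GN} proves the recursion (Lemma \ref{lem:step}). Section \ref{sec:semi} treats semiregular zeros, which serve only to identify the limit. Section \ref{sec:con} contains the convergence theorem (Theorem \ref{thm:main}) and a converse. The counterexample is in Section \ref{sec:ex}, and Section \ref{sec:end} concludes. The convergence proof consists of Lemma \ref{lem:step} and Theorem \ref{thm:main} alone.

\section{Problem setup}\label{sec:setup}
The model problem is $-\Delta v+v=f$ in a domain $\Omega\subset\R^d$, with $\partial v/\partial n=0$ on $\partial\Omega$. For a network $u=u(\cdot,\theta)$ with parameters $\theta\in\R^m$, the Ritz energy is
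\begin{equation}
L(\theta)=\frac12\|u\|_{H^1}^2-\int_\Omega fu\,dx .
\end{equation}
With $\partial_i=\partial/\partial\theta_i$, its Hessian is $\bH=\bJ+\bQ$, where
\begin{equation}
\bJ_{ij}=(\partial_iu,\partial_ju)_{H^1},\qquad
\bQ_{ij}=(u,\partial_i\partial_ju)_{H^1}-\int_\Omega f\,\partial_i\partial_ju\,dx .
\end{equation}
Throughout the paper we assume only the following.
\begin{quote}
The point $\theta^*$ satisfies $\nabla L(\theta^*)=0$. Near $\theta^*$, the function $L$ is $C^2$, the matrix $\bJ$ is $C^1$, symmetric and positive semidefinite, and $\bQ=\bH-\bJ$.
\end{quote}
The results therefore apply equally when the integrals are replaced by a fixed quadrature rule with positive weights. We write $\|\cdot\|_2$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. Matrix norms are always the induced ones.

\section{Gauss-Newton method for the variational problem}\label{sec:GN}
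Write $\bJ_*,\bQ_*,\bH_*$ for the values at $\theta^*$, and let $r=\rank\bJ_*$. We assume $r\ge1$, since the iteration does not move if $r=0$. Let $\sigma_1(\theta)\ge\dots\ge\sigma_m(\theta)\ge0$ be the eigenvalues of $\bJ(\theta)$, with orthonormal eigenvectors $v_i(\theta)$. As in \cite[Section 5.1]{HHJ}, the method is
\begin{equation}\label{iter}
\theta_{k+1}=\theta_k-s(\theta_k),\qquad
s=\bJ_r^\dagger\nabla L,\qquad
\bJ_r^\dagger=\sum_{i=1}^r\sigma_i^{-1}v_iv_i^T .
\end{equation}
Its behavior near $\theta^*$ is governed by the matrix
\[
\bK=\bJ_*^\dagger\bQ_* .
\]

\begin{lemma}\label{lem:step}
Near $\theta^*$, the map $s$ is $C^1$, and there is a continuous matrix function $\bM$ such that
\begin{equation}\label{rec}
s\big(\theta-s(\theta)\big)=\bM(\theta)\,s(\theta),\qquad \bM(\theta^*)=-\bK .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be a positively oriented circle in the open right half-plane that encloses the $r$ positive eigenvalues of $\bJ_*$. Eigenvalues are continuous, so for $\theta$ near $\theta^*$ the $r$ largest eigenvalues of $\bJ(\theta)$ lie inside $\Gamma$ and the others lie outside. Since $(z\bI-\bJ)^{-1}=\sum_i(z-\sigma_i)^{-1}v_iv_i^T$, Cauchy's formula gives
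\[
\bJ_r(\theta)^\dagger=\frac1{2\pi\mathrm{i}}\oint_\Gamma\big(z\bI-\bJ(\theta)\big)^{-1}\,\frac{dz}{z}.
\]
Hence $\bJ_r^\dagger$ and $s$ are $C^1$. As $s(\theta^*)=0$, the matrix
\begin{equation}\label{defM}
\bM(\theta)=\bJ_r(\theta)^\dagger\bJ(\theta)-\int_0^1Ds\big(\theta-t\,s(\theta)\big)\,dt
\end{equation}
is defined and continuous near $\theta^*$. Apply it to $s(\theta)$. The first term gives $s(\theta)$, because $\bJ_r^\dagger\bJ\bJ_r^\dagger=\bJ_r^\dagger$. The integral gives $s(\theta)-s(\theta-s(\theta))$. This proves the identity. Finally, $\nabla L(\theta^*)=0$ and the product rule give $Ds(\theta^*)=\bJ_*^\dagger\bH_*$, so $\bM(\theta^*)=\bJ_*^\dagger(\bJ_*-\bH_*)=-\bK$.
\end{proof}

The contour integral is the standard resolvent calculus \cite{Kato}. The relation $\bJ_r^\dagger\bJ\bJ_r^\dagger=\bJ_r^\dagger$ says that $\bJ_r^\dagger$ is an outer inverse, a property already exploited in \cite{DH,NC}.

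\section{Semiregular zeros of $\nabla L(\theta)=0$}\label{sec:semi}
A limit of \eqref{iter} near $\theta^*$ is a zero of $s$. Under additional hypotheses, \cite[Lemma 2]{HHJ}, modeled on \cite[Lemma 3.4]{Zeng}, identifies it as a zero of $\nabla L$. Our convergence proof does not need this fact, but we include a short proof so that this conclusion is covered too.

\begin{definition}[Semiregular Zero \cite{Zeng}]
Let $\ell=m-\rank\bH_*$. The zero $\theta^*$ is semiregular if the zeros of $\nabla L$ in some neighborhood of $\theta^*$ form a branch $\phi(\Lambda)$, where $\Lambda\subset\R^\ell$ is open and connected, $\phi$ is differentiable and injective, and $D\phi$ has rank $\ell$ at $\phi^{-1}(\theta^*)$. For $\ell=0$ the branch is the point $\theta^*$.
\end{definition}

Let $\bP=\bJ_*^\dagger\bJ_*$ be the orthogonal projector onto $\Range\bJ_*$, so that $Ds(\theta^*)=\bP+\bK$.

\begin{lemma}\label{lem:semi}
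Suppose that $\theta^*$ is semiregular, $\Range\bQ_*\subseteq\Range\bJ_*$, and $\bI+\bK$ is invertible. Then every zero of $s$ close enough to $\theta^*$ is a semiregular zero of $\nabla L$ on the branch through $\theta^*$.
\end{lemma}

\begin{proof}
The range condition gives $\bH_*=\bJ_*(\bI+\bK)$, so $\ell=m-r=\dim\ker\bJ_*$. The map
\[
\Phi(\theta)=s(\theta)+(\bI-\bP)(\theta-\theta^*)
\]
has derivative $\bI+\bK$ at $\theta^*$. Restrict it to an open neighborhood on which it is a $C^1$ diffeomorphism. It sends zeros of $s$ into $\ker\bJ_*$, so $\Phi\circ\phi$ is a continuous injection of an open subset of $\R^\ell$ into the $\ell$-dimensional space $\ker\bJ_*$. By Brouwer's invariance of domain, such a map has open image. This image contains $\Phi(\theta^*)=0$. Therefore, near $\theta^*$,
\[
\Phi^{-1}(\ker\bJ_*)\subseteq\phi(\Lambda)\subseteq\{\nabla L=0\}\subseteq\{s=0\}\subseteq\Phi^{-1}(\ker\bJ_*).
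\]
These sets thus coincide locally and form a $C^1$ manifold of dimension $m-r$. At its points near $\theta^*$, the Hessian annihilates the tangent space and has rank at least $r$ by continuity. Its rank is therefore $r$, and these points are semiregular.
\end{proof}

\section{Convergence analysis}\label{sec:con}
\subsection{Gauss-Newton method}
Theorem 1 of \cite{HHJ} concerns a semiregular zero $\theta^*$ near which $\|\bQ\|_2<\epsilon$, and its proof takes $\epsilon<\frac12$. It asserts that, for any neighborhood $\Omega_1$ of $\theta^*$, all sequences starting close enough to $\theta^*$ converge in $\Omega_1$, eventually with a linear coefficient at most $2\epsilon$. The central estimate there has the form
\[
\|s(\theta_k)\|_2\le\|\bJ_r(\theta_k)^\dagger\|_2\,\big(\alpha\|s(\theta_{k-1})\|_2+\zeta\|\nabla L(\theta_{k-1})\|_2+\epsilon\big)\,\|s(\theta_{k-1})\|_2 .
\]
The argument then continues with $\epsilon$ in place of $\epsilon\|\bJ_r^\dagger\|_2$. Section \ref{sec:ex} shows that this omission makes the statement false. The following theorem contains the corrected statement, as Corollary \ref{cor} makes explicit.

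\begin{theorem}[Convergence Theorem]\label{thm:main}
Fix any norm on $\R^m$, and let $\|\bK\|<\gamma<1$. Every open neighborhood $\Omega_1$ of $\theta^*$ contains an open neighborhood $\Omega_2$ of $\theta^*$ with the following property. For each $\theta_0\in\Omega_2$, the iterates \eqref{iter} remain in $\Omega_2$, converge to a point $\hat\theta\in\Omega_1$ with $s(\hat\theta)=0$, and satisfy
\[
\|\theta_{k+1}-\hat\theta\|\le\gamma\,\|\theta_k-\hat\theta\|\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Define $\eta\in(0,1)$ by $\|\bK\|+\eta=\gamma(1-\eta)$. By Lemma \ref{lem:step}, there is a closed ball $B\subset\Omega_1$, with center $\theta^*$ and radius $\delta>0$, on which \eqref{rec} holds and $\|\bM+\bK\|\le(1-\gamma)\eta$. In particular, $\|\bM\|\le\gamma$ on $B$. The set
\[
\Omega_2=\Big\{\theta\in B:\ \|\theta-\theta^*\|+\frac{\|s(\theta)\|}{1-\gamma}<\delta\Big\}
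\]
is an open neighborhood of $\theta^*$. One iteration from $\theta\in\Omega_2$ increases the first summand by at most $\|s(\theta)\|$ and, by \eqref{rec}, decreases the second by at least $\|s(\theta)\|$. So the iterates remain in $\Omega_2$, and the steps $s_k=s(\theta_k)$ satisfy $\|s_{k+1}\|\le\gamma\|s_k\|$. Hence $\theta_k$ converges to some $\hat\theta\in B$, and $s(\hat\theta)=\lim s_k=0$.

The error is $e_k=\theta_k-\hat\theta=\sum_{j\ge k}s_j$. Summing $s_{j+1}=\bM(\theta_j)s_j$ over $j\ge k$ gives
\begin{equation}\label{sum}
e_{k+1}+\bK e_k=\sum_{j\ge k}\big(\bM(\theta_j)+\bK\big)s_j .
\end{equation}
The right-hand side has norm at most $\eta\|s_k\|\le\eta\|e_k\|+\eta\|e_{k+1}\|$. Therefore
\[
(1-\eta)\|e_{k+1}\|\le(\|\bK\|+\eta)\|e_k\|=\gamma(1-\eta)\|e_k\|. \qedhere
\]
\end{proof}

The definition of $\Omega_2$ uses a familiar device: $\|s\|/(1-\gamma)$ is a potential that pays for each step, as in Caristi's fixed point theorem \cite{Caristi}.

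\begin{corollary}\label{cor}
Let $\|\bQ_*\|_2<\epsilon$. The conclusion of Theorem \ref{thm:main} holds in each of the following cases, provided that $\gamma<1$:
\begin{enumerate}
\item[(i)] in the Euclidean norm, with $\gamma=\epsilon\|\bJ_*^\dagger\|_2$;
\item[(ii)] in the Euclidean norm, with $\gamma=2\epsilon$, whenever $\|\bK\|_2<2\epsilon$, and in particular if $\|\bJ_*^\dagger\|_2\le2$ or $\bQ_*=0$;
\item[(iii)] in a suitable norm, with any $\gamma>\rho(\bK)$, so that $\|\theta_k-\hat\theta\|_2=O(\gamma^k)$.
\end{enumerate}
If moreover $\theta^*$ is semiregular and $\Range\bQ_*\subseteq\Range\bJ_*$, then in each case $\Omega_2$ can be chosen so that $\hat\theta$ is a semiregular zero of $\nabla L$ on the branch through $\theta^*$.
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{thm:main} and $\|\bK\|_2<\epsilon\|\bJ_*^\dagger\|_2$. For any square matrix $A$ and any $\tau>\rho(A)$, the convergent series
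\begin{equation}\label{norm}
\|x\|=\sum_{j\ge0}\tau^{-j}\|A^jx\|_2
\end{equation}
defines a norm with $\|Ax\|\le\tau\|x\|$. Taking $A=\bK$ and $\rho(\bK)<\tau<\gamma$ gives (iii). In all cases $\rho(\bK)<1$, so $\bI+\bK$ is invertible. The last claim follows from Lemma \ref{lem:semi} after shrinking $\Omega_1$.
\end{proof}

Part (i) is the theorem of \cite{HHJ} with the lost factor restored and the factor $2$ removed.

\begin{remark}\upshape
The initial quadratic phase described in \cite{HHJ} also follows from \eqref{sum}. Suppose that $L$ is $C^3$, $\bJ$ is $C^2$, and $\nabla L(\hat\theta)=0$. By \eqref{defM}, $\bM$ is Lipschitz on $B$, say with constant $C$, and $\bM(\hat\theta)=-\bJ_r(\hat\theta)^\dagger\bQ(\hat\theta)$. Identity \eqref{sum} holds with any matrix in place of $\bK$. Using $-\bM(\hat\theta)$ and $\|s_j\|\le2\|e_j\|$, we obtain
\[
\|e_{k+1}\|\le\|\bJ_r(\hat\theta)^\dagger\bQ(\hat\theta)\|\,\|e_k\|+\frac{2C}{1-\gamma^2}\|e_k\|^2 .
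\]
In particular, the convergence is quadratic if $\bQ(\hat\theta)=0$.
\end{remark}

\begin{remark}\upshape
A variant with randomly sampled quadrature points is also considered in \cite{HHJ}. Its analysis takes the expected norm of the difference of two sampled gradients to be zero, and treats the sampled Gram matrices likewise. Under that premise the iteration does not depend on the samples, and Theorem \ref{thm:main} applies. We make no claim about sampling with nonzero variance.
\end{remark}

\subsection{Sharpness of the coefficient}
The threshold $\rho(\bK)$ in Corollary \ref{cor}(iii) cannot be lowered. To see this, we apply the usual invariant cone argument of hyperbolic dynamics \cite{KH} to the recursion \eqref{rec}.

\begin{proposition}\label{prop:sharp}
Let $\bI+\bK$ be invertible and $0<\nu<\rho(\bK)$. There is a bounded neighborhood $U$ of $\theta^*$, and there are initial guesses arbitrarily close to $\theta^*$, for each of which either the iterates leave $U$, or $\|\theta_{k+1}-\theta_k\|_2\ge c_0\nu^k$ for some $c_0>0$ and all $k$.
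\end{proposition}

\begin{proof}
After increasing $\nu$ slightly, we may assume that no eigenvalue of $\bK$ has modulus $\nu$. Split $\R^m=X\oplus Y$ into the invariant subspaces of $\bK$ for the eigenvalues of modulus greater and less than $\nu$, respectively. Applying \eqref{norm} to $(\bK|_X)^{-1}$ and $\bK|_Y$ gives norms on $X$ and $Y$, and a number $\eta\in(0,\nu)$, such that
\[
\|\bK x\|\ge(\nu+\eta)\|x\|,\qquad\|\bK y\|\le(\nu-\eta)\|y\|\qquad(x\in X,\ y\in Y).
\]
Set $\|x+y\|=\max(\|x\|,\|y\|)$, and choose $U$ on which \eqref{rec} holds and $\|\bM+\bK\|\le\eta$. Write $s(\theta_k)=x_k+y_k$. If $\theta_k\in U$ and $\|y_k\|\le\|x_k\|$, then \eqref{rec} gives
\[
\|y_{k+1}\|\le\nu\|x_k\|\le\|x_{k+1}\| .
\]
By induction, it suffices to arrange $\|y_0\|<\|x_0\|$. Take $0\ne z\in X$. Since $X=\bK X\subseteq\Range\bP$, we have $s(\theta^*+tz)=t(\bI+\bK)z+o(t)$, and $(\bI+\bK)z$ is a nonzero element of $X$. So $\theta_0=\theta^*+tz$ works for all small $t\ne0$.
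\end{proof}

Thus, when $\bI+\bK$ is invertible and $2\epsilon<1$, convergence within every prescribed neighborhood with error $O((2\epsilon)^k)$ requires $\rho(\bK)\le2\epsilon$. Corollary \ref{cor}(iii) proves it whenever $\rho(\bK)<2\epsilon$.

\section{An example with one neuron}\label{sec:ex}
We now show that a bound on $\|\bQ_*\|_2$ gives no control of $\rho(\bK)$, even at a global minimizer that satisfies all the other hypotheses in \cite{HHJ}. The operator, the domain and the activation are those of the first numerical experiment there.

\begin{example}
Let $\Omega=(-1,1)$ and $u(x,\theta)=a\,(wx+b)_+^3+c$, with $\theta=(a,w,b,c)$. For any $\mu>0$ and $\epsilon>0$, there exist $f\in C_c^\infty(\Omega)$ and a global minimizer $\theta^*$ of $L$ such that:
\begin{enumerate}
\item[(i)] $L$ and $\bJ$ are smooth near $\theta^*$, $\theta^*$ is semiregular, and $\Range\bQ_*\subseteq\Range\bJ_*$;
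\item[(ii)] $\|\bQ\|_2<\epsilon$ near $\theta^*$, while $\bK$ has the eigenvalues $\mu,0,0,0$.
\end{enumerate}
\end{example}

\begin{proof}
For $|t|<1$, let $g_t^\pm$ be the function $(\pm(x-t))_+^3$ minus its mean over $\Omega$. It is $H^1$-orthogonal to the constants. Put $n_\pm(t)=\|g_t^\pm\|_{H^1}$ and $h_t=g_t^+/n_+(t)$. The functions $n_\pm$ are smooth and positive. As $t\to1$, $n_+$ tends to zero while $n_-$ has a positive limit. Hence $n_+<n_-$ on some open interval $T\subset(-1,1)$.

Fix $t_*\in T$, and let $\omega$ be the value of $\|\partial_th_t\|_{H^1}^2$ at $t_*$. It is positive because $1$, $(x-t_*)_+^2$ and $(x-t_*)_+^3$ are linearly independent. Choose $\psi\in C_c^\infty(T)$, for instance a Gaussian times a cutoff, with
\[
0\le\psi\le1=\psi(t_*),\qquad\psi''(t_*)=-(1+\mu)\omega .
\]
Extend $n_+\psi$ by zero, and for $\lambda>0$ set $f=\frac\lambda6(n_+\psi)^{(4)}$. Integration by parts gives
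\[
\int_\Omega f\,dx=0,\qquad\int_\Omega f(x)\,(\pm(x-t))_+^3\,dx=\lambda\,(n_+\psi)(t)\quad\text{for all }t\in\R .
\]

Every network function is a constant plus $\alpha(\pm(x-t))_+^3$ for some $\alpha,t\in\R$. If $t\notin T$, then $\int_\Omega fu\,dx=0$. If $t\in T$, then $|\int_\Omega fu\,dx|\le\lambda|\alpha|\,n_\pm(t)\le\lambda\|u\|_{H^1}$. Therefore $L\ge-\lambda^2/2$, with equality at $u=\lambda h_{t_*}$. Let $\theta^*$ be the parameter with $w=1$ that represents this function.

Near $\theta^*$, use the smooth coordinates $(p,t,q,w)$, where $t=-b/w$, $p=aw^3n_+(t)$, and $q$ is the mean of $u$. Then $\theta^*$ corresponds to $(\lambda,t_*,0,1)$, and
\[
u=p\,h_t+q,\qquad L=\tfrac12p^2+q^2-\lambda p\,\psi(t).
\]
The functions $h_t$, $\partial_th_t$ and $1$ are mutually orthogonal in $H^1$. So the Gram matrix in these coordinates is $\diag(1,p^2\|\partial_th_t\|_{H^1}^2,2,0)$, which is smooth. At the minimizer, the Gram matrix and the Hessian are
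\[
\diag(1,\lambda^2\omega,2,0)\qquad\text{and}\qquad\diag(1,(1+\mu)\lambda^2\omega,2,0).
\]
As $L$ is independent of $w$ and nondegenerate in $(p,t,q)$, the nearby critical points form the curve $(p,t,q)=(\lambda,t_*,0)$. Hence $\theta^*$ is semiregular.

At a critical point, both matrices transform by the same congruence when we return to the coordinates $\theta$. This gives the range condition, a vector $z$ with $\bQ_*z=\mu\bJ_*z\ne0$, and the formula
\[
\bQ_*=\mu\lambda^2\omega\,(\nabla_\theta t)(\nabla_\theta t)^T,\qquad\nabla_\theta t=(0,-t_*,-1,0)^T .
\]
Symmetry and the range condition give $\bQ_*=\bQ_*\bP$, so $\bK\bP z=\mu\bP z\ne0$. Since $\bK$ has rank one, its eigenvalues are $\mu,0,0,0$. Finally, $\|\bQ_*\|_2=\mu\lambda^2\omega(1+t_*^2)<\epsilon$ for small $\lambda$, and the bound persists near $\theta^*$ by continuity.
\end{proof}

Take $\mu=\frac12$ and any $\epsilon<\frac16$, and apply Proposition \ref{prop:sharp} with $\nu=\frac13$. By Corollary \ref{cor}(iii), sequences starting near $\theta^*$ stay in $U$ and converge. Some of them, starting arbitrarily close to $\theta^*$, have steps of length at least $c_03^{-k}$. Their errors are not $O((2\epsilon)^k)$, so the printed rate is false. With $\mu=2$ and $\nu=\frac32$, sequences starting arbitrarily close to $\theta^*$ even leave a fixed neighborhood of it, however small $\epsilon$ is.

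\section{Conclusions}\label{sec:end}
Local convergence of the truncated Gauss-Newton method follows from the recursion $s_{k+1}=\bM(\theta_k)s_k$ and the continuity of $\bM$. Semiregularity is used only to show that the limit is a critical point of the energy. The rate is governed by $\bJ_*^\dagger\bQ_*$, so the neglected part of the Hessian must be small relative to the Gram matrix, and not merely small. In that form, the convergence theorem of Hao, Hong and Jin holds, with the error contracting at every iteration.

\begin{thebibliography}{99}
\bibitem{BM} S. Badia and A. F. Mart\'{\i}n, \emph{A two-level Gauss--Newton method for the distributed neural approximation of partial differential equations}, arXiv:2612.06876 (2026).

\bibitem{BI} A. Ben-Israel, \emph{A Newton-Raphson method for the solution of systems of equations}, J. Math. Anal. Appl. \textbf{15} (1966), 243--252.

\bibitem{Bock} H. G. Bock, \emph{Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen}, Bonner Math. Schriften \textbf{183}, 1987.

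\bibitem{Boggs} P. T. Boggs, \emph{The convergence of the Ben-Israel iteration for nonlinear least squares problems}, Math. Comp. \textbf{30} (1976), 512--522.

\bibitem{Caristi} J. Caristi, \emph{Fixed point theorems for mappings satisfying inwardness conditions}, Trans. Amer. Math. Soc. \textbf{215} (1976), 241--251.

\bibitem{DH} P. Deuflhard and G. Heindl, \emph{Affine invariant convergence theorems for Newton's method and extensions to related methods}, SIAM J. Numer. Anal. \textbf{16} (1979), 1--10.

\bibitem{EY} W. E and B. Yu, \emph{The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems}, Commun. Math. Stat. \textbf{6} (2018), 1--12.

\bibitem{HHJ} W. Hao, Q. Hong, and X. Jin, \emph{Gauss Newton method for solving variational problems of PDEs with neural network discretizaitons}, J. Sci. Comput. \textbf{100} (2024), article 17; arXiv:2306.08727.

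\bibitem{Kato} T. Kato, \emph{Perturbation theory for linear operators}, Springer, 1966.

\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the modern theory of dynamical systems}, Cambridge University Press, 1995.

\bibitem{MZ} J. M\"uller and M. Zeinhofer, \emph{Achieving high accuracy with PINNs via energy natural gradient descent}, Proceedings of the 40th International Conference on Machine Learning, 2023.

\bibitem{NC} M. Z. Nashed and X. Chen, \emph{Convergence of Newton-like methods for singular operator equations using outer inverses}, Numer. Math. \textbf{66} (1993), 235--257.

\bibitem{OR} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative solution of nonlinear equations in several variables}, Academic Press, 1970.

\bibitem{RPK} M. Raissi, P. Perdikaris, and G. E. Karniadakis, \emph{Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys. \textbf{378} (2019), 686--707.

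\bibitem{SM} N. Schwencke and R. Maier, \emph{Beyond PINNs: a unified Gauss--Newton and Petrov--Galerkin framework for neural and hybrid PDE solvers}, arXiv:2609.20641 (2026).

\bibitem{Zeng} Z. Zeng, \emph{A Newton's iteration converges quadratically to nonisolated solutions too}, arXiv:2101.09180 (2021).
\end{thebibliography}

\end{document}
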